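\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\bX{\boldsymbol{X}}\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}\def\bb{\boldsymbol{b}}\def\bh{\boldsymbol{h}}
\def\br{\boldsymbol{r}}\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}\def\ba{\boldsymbol{a}}\def\bV{\boldsymbol{V}}
\def\bbeta{\boldsymbol{\beta}}\def\orc{\widehat{\boldsymbol{\beta}}{}^o}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\E{\mathbb E}\def\P{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}

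\begin{document}

\title{\bf A Short Proof of Selection Consistency in High Dimensions with the TWIN Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the selection theorem of Dai and Huling for TWIN-b penalties, under linear sparsity and Gaussian designs with more variables than observations. The proof compares two bounds on one quadratic form, and its only probabilistic inputs are normal and chi-square tails. It needs weaker conditions and gives a smaller error probability. The theorem is announced for a local solution that its statement does not specify. We specify one from the data, by its size and its residual, and prove that it is unique. Read as a claim about the unrestricted global minimizer, the theorem is false. We give a counterexample, and we prove the global claim under an explicit extra condition, which Dai and Huling's own penalty satisfies when there are at most $90$ variables per observation.
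\end{abstract}

\noindent Keywords: Nonconvex penalty; Oracle estimator; Support recovery; Linear sparsity; Empirical method.

\section{Introduction}\label{sec:intro}

A penalty that becomes constant away from the origin can select variables without biasing large coefficients. For such penalties it is easy to show that least squares on the true model is one of the local minimizers \citep{fan2001,zhang2010}. The hard part is to distinguish it from the others.

We study this question in the linear model
\begin{equation}\label{eqn:model}
\by=\bX\bbeta+\bz,
\end{equation}
where $\bX=(\bx_1,\dots,\bx_p)\in\R^{n\times p}$ has i.i.d.\ $N(0,1/n)$ entries and $\bz\sim N(0,\sigma^2\boldsymbol I_n)$ is independent of $\bX$. The objective is
\begin{equation}\label{eqn:objective}
F(\bb)=\frac12\|\by-\bX\bb\|^2+\sum_{j=1}^pP(|b_j|).
\end{equation}
\citet{dai2018} introduced the TWIN class of penalties $P$. Their main selection result, Theorem~3.6 of that paper, asserts exact recovery when $p>n$ and the number $k$ of nonzero coefficients is as large as $0.12n$, whatever the limit of $p/n$.

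There are several routes to results of this kind. \citet{zhang2010} follows a solution path and bounds its false positives under a two-sided sparse Riesz condition. \citet{zhangzhang2012} show that the global solution is sparse and that sparse local solutions are unique. \citet{loh2017} use a primal-dual witness with restricted strong convexity, and \citet{feng2019} need only a restricted eigenvalue condition. For Gaussian designs these conditions call for $n$ of order at least $k\log(p/k)$, which $k\le0.12n$ does not ensure. \citet{wainwright2009} treats linear sparsity, but for exhaustive search over models of known size. Dai and Huling's proof is in a supplement that we could not obtain. The form of their conditions suggests that it follows \citet{zhang2010}.

This paper does three things.
\begin{enumerate}
\item It proves the selection theorem for every TWIN-b penalty, for a local solution defined from the data. The proof needs no solution path, no bound on the number of false positives, no cone condition and no sharp estimate of singular values.
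\item It shows that the theorem fails for the unrestricted global minimizer, so that some choice of local solution is unavoidable.
\item It proves the global statement under one explicit inequality between the signal strength and the shape of a penalty of bounded concavity.
\end{enumerate}

The tools are not new. The check of the oracle's optimality conditions is as in \citet{zhang2010}, and bounded concavity is used as in \citet{loh2017} and \citet{feng2019}. Lemma~\ref{lem:maurey} is Maurey's empirical method \citep{pisier1981}, in essentially the form of the transfer principle of \citet{oliveira2013}. The net argument is standard; see \citet{litvak2005}. The simplification comes from the two observations in Section~\ref{sec:heuristics}.

Section~\ref{sec:metho} describes the penalties and the estimator. Section~\ref{sec:selection} states the results, and Section~\ref{sec:discussion} discusses their limits. The proofs follow in the Supplementary Material, where Section~\ref{sec:proofmain} contains the whole proof of the main theorem.

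\section{Methodology}\label{sec:metho}

\subsection{The TWIN-b class and an example}

A TWIN-b penalty $P=P_{\lambda,\tau}$ is continuous and nonnegative on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $P(0)=0$. Its derivative is positive on $(0,\tau)$, where it decreases from $P'(0+)=\lambda$ to $P'(\tau)=0$. It is nonpositive after $\tau$ and vanishes on $[\gamma\lambda,\infty)$ for some $\gamma$. In particular $\gamma\lambda\ge\tau$. We write $H=P(\gamma\lambda)$ for the height of the plateau.

We say that $P$ has \emph{concavity at most $\kappa$} if $P'(t)+\kappa t$ is nondecreasing on $(0,\infty)$. The definition of the class does not bound the concavity, so we state this assumption whenever we use it.

\begin{example}\label{ex:twinb}
The TWIN-b penalty used by \citet[Example~2.2, with $h=1/2$]{dai2018} has derivative
\[
P'(t)=\begin{cases}
\lambda(1-t/\tau), & 0<t\le3\tau/2,\\
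\lambda(t/\tau-2), & 3\tau/2<t\le2\tau,\\
0, & t>2\tau.
\end{cases}
\]
Here $\gamma\lambda=2\tau$, $H=\lambda\tau/4$ and $\max P=2H$. The concavity is at most $\lambda/\tau$.
\end{example}

\subsection{The local solution}\label{sec:local}

Every local minimizer $\bb$ of $F$ is a \emph{KKT point}, meaning that
\begin{equation}\label{eqn:kkt}
\begin{cases}
\bx_j'(\by-\bX\bb)=\sgn(b_j)P'(|b_j|), & b_j\ne0,\\
|\bx_j'(\by-\bX\bb)|\le\lambda, & b_j=0.
\end{cases}
\end{equation}
Call $\bb$ \emph{flat} if all its nonzero coordinates lie on the plateau $|b_j|\ge\gamma\lambda$.

Section~3.2 of \citet{dai2018} says that their result for $p>n$ concerns ``the local solution'', but the main text does not say which one. It cannot concern all of them. When $p>n$, the kernel of $\bX$ almost surely contains a vector with no zero coordinate. Moving far along it gives flat solutions of $\bX\bb=\by$ with full support, and each is a local minimizer.

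We therefore ask for a model of moderate size that fits at the noise level. Fix any constant $C\ge1$ and put
\begin{equation}\label{eqn:B}
\mathcal B=\Big\{\bb\in\R^p:\ \#\{j:|b_j|>\sigma\}\le n/2,\quad\|\by-\bX\bb\|\le C\sigma\sqrt n\Big\}.
\end{equation}
This set depends only on the data and $\sigma$. A \emph{local TWIN-b estimator} is any flat KKT point in $\mathcal B$. When $P$ has concavity at most $1/2$, we drop flatness and allow any KKT point in $\mathcal B$, or any minimizer of $F$ over $\mathcal B$. The estimator is set to zero if there is no such point.

\subsection{Heuristics of the proof}\label{sec:heuristics}

Compare a candidate $\bb$ with least squares on the true model. The first observation is that an active coordinate that stays on its plateau meets no concavity. Its column can be projected out at the cost of one degree of freedom. Curvature of the loss is then needed only in nearly sparse directions, and their sparsity can be an arbitrarily small fraction of $n$, unrelated to $k$.

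The second observation is that the oracle satisfies \eqref{eqn:kkt} with a margin of order $\sigma\sqrt{\log n}$. This pushes every rival to an $\ell_1$ distance of order at least $\sigma n\sqrt{\log n}$. All of $\mathcal B$ lies within distance $O(\sigma n)$. The constant in the last bound does not matter, so a crude net argument suffices.

\section{Selection properties}\label{sec:selection}

\subsection{Working assumptions and linear sparsity}

Let $A^o=\{j:\beta_j\ne0\}$, $k=|A^o|$ and $\beta_*=\min_{j\in A^o}|\beta_j|$. The oracle estimator $\orc$ is the least squares estimator supported on $A^o$. The support of an estimator $\widehat{\bbeta}$ is denoted by $\widehat A$. As in \citet[Section~3.2.1]{dai2018}, we let $n,p\to\infty$ with
\[
n/p\to\delta\in(0,\infty),\qquad k/p\to\epsilon\in(0,1),\qquad\rho\equiv\epsilon/\delta=\lim k/n.
\]
The vector $\bbeta$ is deterministic; random coefficients are covered by conditioning. The penalty, $\bbeta$ and $\sigma$ may vary with $n$, while $\vartheta$ and $C$ are fixed.

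\subsection{Selection consistency for high-dimensional regression}

\begin{theorem}\label{thm:main}
Suppose that $\rho<1/2$ and $\vartheta>0$. Let $P$ be a TWIN-b penalty with $\tau\ge2\lambda$, and assume
\begin{equation}\label{eqn:conditions}
\lambda\ge\sigma\sqrt{(2+4\vartheta)(1-\rho)\log p},\qquad
\beta_*\ge\gamma\lambda+\sigma\sqrt{\frac{(2+4\vartheta)\log k}{1-\rho}}.
\end{equation}
Then the following hold with probability $1-o(n^{-\vartheta})$.
\begin{enumerate}
\item[(i)] $\orc$ lies in $\mathcal B$, is a flat strict local minimizer of $F$, and has $\sgn(\orc)=\sgn(\bbeta)$.
\item[(ii)] $\orc$ is the only flat KKT point in $\mathcal B$.
\item[(iii)] If $P$ has concavity at most $1/2$, then $\orc$ is the only KKT point in $\mathcal B$ and the unique minimizer of $F$ over $\mathcal B$.
\end{enumerate}
\end{theorem}

The next statement is Theorem~3.6 of \citet{dai2018}, with its original constants, for the estimator of Section~\ref{sec:local}. We make explicit the restriction $\vartheta<1-\sqrt\rho$, without which the last term of its condition on $\beta_*$ is undefined or negative.

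\begin{corollary}\label{cor:dh}
Suppose that $p>n$, $\rho\le0.12$ and $0<\vartheta<1-\sqrt\rho$. Put
\[
\tilde c=[(1-\epsilon)\log(1-\epsilon)-(\delta-\epsilon)\log(\delta-\epsilon)-(1-\delta)\log(1-\delta)]/\delta,
\]
and assume
\begin{align*}
\lambda&\ge\max\Big\{(1+3\vartheta)\sqrt{1-\rho}\,\sigma\sqrt{2\log p},\ \ 2\big[1+\vartheta+\sqrt{(1+\rho)/2}\big]\sigma\sqrt{2\tilde c+1}\Big\},\\
\tau&\ge\big(1-\sqrt{(1+\rho)/2}-\vartheta\big)^{-2}\lambda,\\
\beta_*&>\gamma\lambda+\sigma\sqrt{(2+4\vartheta)\log k}\,(1-\sqrt\rho-\vartheta)^{-1}.
\end{align*}
Then every local TWIN-b estimator satisfies
\[
\P\{\widehat A\ne A^o\}\le\P\big\{\widehat{\bbeta}\ne\orc\text{ or }\sgn(\widehat{\bbeta})\ne\sgn(\bbeta)\big\}=o(n^{-\vartheta}).
\]
In particular, for all large $n$ these probabilities are at most
\begin{equation}\label{eqn:dhbound}
\begin{aligned}
&e^{-\vartheta^2(n-k)\sigma^2/2}+2e^{-n\vartheta^2/2}+\sqrt{\pi\vartheta}\,(p-k)^{-\vartheta}+\sqrt{\pi\vartheta}\,k^{-\vartheta}\\
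&\qquad+\Big\{[\tilde c+(n-k)^{-1}]\sqrt{2\pi(n-k)}\Big\}^{-1}.
\end{aligned}
\end{equation}
\end{corollary}

Theorem~\ref{thm:main} thus relaxes $\rho\le0.12$ to $\rho<1/2$ and removes the condition involving $\tilde c$. Taking $\vartheta=\rho/2$ in \eqref{eqn:conditions} covers the universal level $\lambda=\sigma\sqrt{2\log p}$ with $\beta_*\ge\gamma\lambda+\sigma\sqrt{2\log k}/(1-\sqrt\rho)$, which is Corollary~3.7 of \citet{dai2018}. The bound \eqref{eqn:dhbound} has to be read with $\vartheta$ fixed and $n$ large; Remark~\ref{rem:finite} shows that it fails otherwise.

\subsection{The global minimizer}\label{sec:global}

The wording of Dai and Huling's theorem also refers to their equation (1.2), which is a global minimization. With that reading the theorem is false, even for their own penalty.

\begin{proposition}\label{prop:counter}
Let $P$ be as in Example~\ref{ex:twinb}, with $\rho=0.12$, $\sigma=1$, $\lambda=2\sqrt{\log p}$, $\tau=20\lambda$ and $\beta_j=3\tau$ for $j\in A^o$. For every $\delta<1$, the hypotheses of Corollary~\ref{cor:dh} hold with $\vartheta=0.01$ for large $n$. If $\delta$ is a sufficiently small constant, then for all large $n$, with probability at least $0.99$, no global minimizer of $F$ has support $A^o$.
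\end{proposition}

The global statement is restored by a signal condition that depends on $\delta$. When $H>0$, let $t_0\in(0,\tau]$ be the first point at which $P$ reaches the height $H$. Put
\[
\theta_0=\frac{1-\rho}{e}\,\big\{e(1+3/\epsilon)\big\}^{-2\rho/(1-\rho)}.
\]

\begin{theorem}\label{thm:global}
In the setting of Theorem~\ref{thm:main}, suppose that $P$ has concavity at most $1/2$, that $H/\sigma^2\to\infty$, and that for some fixed $\theta\in(0,\theta_0)$,
\begin{equation}\label{eqn:globalcond}
\theta(\beta_*-t_0)^2\ge\max\{2H,t_0^2\}.
\end{equation}
Then with probability $1-o(n^{-\vartheta})$, $\orc$ is the unique minimizer of $F$ over $\R^p$ and has the signs of $\bbeta$.
\end{theorem}

\begin{corollary}\label{cor:global}
Let $P$ be as in Example~\ref{ex:twinb} with $\tau\ge6\lambda$. If \eqref{eqn:conditions} holds, $\rho\le0.12$ and $\delta\ge1/90$, then the conclusion of Theorem~\ref{thm:global} holds.
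\end{corollary}

The condition on $\tau$ in Corollary~\ref{cor:dh} gives $\tau>11\lambda$ whenever the expression in its parentheses is positive. In that case, for this penalty and $\delta\ge1/90$, the original hypotheses do suffice for the global minimizer. The case $n>p$ is treated in Remark~\ref{rem:lowdim}.

\section{Discussion}\label{sec:discussion}

Under linear sparsity, the penalty level needed for selection exceeds the typical error of a coordinate by a factor of order $\sqrt{\log n}$. We have used this gap in place of a sharp analysis of the design. The enlargement effect of TWIN plays no part in Theorem~\ref{thm:main}, whose proof applies equally to SCAD and MCP with concavity at most $1/2$.

Our results identify the correct local solution, but they do not show that coordinate descent or path following reaches it. They do give a check on the output of any algorithm, since \eqref{eqn:kkt} and \eqref{eqn:B} can be verified directly. We have not optimized the constant $1/90$, and we have not treated TWIN-a penalties or the risk bounds of \citet{dai2018}.

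\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proofs for the local solution}\label{sec:proofmain}

\subsection{Preliminaries}

Dividing $\by$, $\bbeta$ and $\bb$ by $\sigma$ and $F$ by $\sigma^2$, we may assume that $\sigma=1$. Throughout, $n$ is large. An event is \emph{overwhelming} if it fails with probability at most $e^{-cn}$ for some constant $c>0$.

For a set $A$ of indices, $\bv_A$ is $\bv$ with the coordinates outside $A$ set to zero, and $\Pi_A$ is the projection onto the orthogonal complement of $\{\bx_j:j\in A\}$. If $|A|<n$ and a fixed vector $\bv$ vanishes on $A$, then $\bX\bv$ is independent of $\Pi_A$, so
\begin{equation}\label{eqn:chi}
\|\Pi_A\bX\bv\|^2\sim\|\bv\|^2\chi^2_{n-|A|}/n.
\end{equation}
Chernoff's bound gives
\begin{equation}\label{eqn:chernoff}
\P\{\chi^2_\nu\le\nu x\}\le(xe^{1-x})^{\nu/2}\le(ex)^{\nu/2},\qquad0<x<1,
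\end{equation}
and $\P\{\chi^2_\nu\ge\nu x\}\le(xe^{1-x})^{\nu/2}$ for $x>1$. Hence $\max_j\|\bx_j\|^2\le\zeta$ is overwhelming for each fixed $\zeta>1$. So is the operator norm bound $\|\bX\|\le K$ for a large constant $K$, by a union bound over a $1/2$-net of the unit sphere with at most $5^p$ points.

\begin{lemma}[Maurey's method]\label{lem:maurey}
Let $\bu,\ba\in\R^p$, $\bw\in\R^n$ and $s,\theta>0$. Let $\Pi$ be an orthogonal projection and $m\ge\|\bu\|_1/s$ an integer. Suppose that
\[
\|\Pi(\bw-s\bX\bv)\|^2\ge\theta\|\ba-s\bv\|^2
\]
for every $\bv\in\Z^p$ with $\|\bv\|_1\le m$ whose support lies in that of $\bu$. Then
\[
\|\Pi(\bw-\bX\bu)\|^2\ge\theta\|\ba-\bu\|^2-s\|\bu\|_1\max_j\|\bx_j\|^2.
\]
\end{lemma}

\begin{proof}
We may assume $\bu\ne0$. Let $\bV$ be a sum of $m$ independent vectors, each equal to $\sgn(u_j)\boldsymbol e_j$ with probability $|u_j|/(ms)$, $j=1,\dots,p$, and to zero otherwise. Then $s\bV$ has mean $\bu$, and $s\Pi\bX\bV$ has total variance at most $s\sum_j|u_j|\|\bx_j\|^2$. Average the hypothesis over $\bv=\bV$ and apply Jensen's inequality on the right.
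\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: the oracle has a margin.}
Put $\br=\by-\bX\orc=\Pi_{A^o}\bz$. For $j\notin A^o$, given $\br$, the score $\bx_j'\br$ is centered normal with variance $\|\br\|^2/n\sim\chi^2_{n-k}/n$. For $j\in A^o$, given $\bX$, the error $\widehat\beta^o_j-\beta_j$ is centered normal with variance $\|\Pi_{A^o\setminus\{j\}}\bx_j\|^{-2}\sim n/\chi^2_{n-k+1}$.

Fix $\eta\in(0,\rho)$ with $\omega\equiv(1-\eta)^3(1+2\vartheta)>1+\vartheta$. On an overwhelming event these variances are at most $(1-\rho)/(1-\eta)$ and $1/\{(1-\rho)(1-\eta)\}$, respectively. Let $\lambda_0$ and $\Delta$ be the two square roots in \eqref{eqn:conditions}. By the normal tail bound, the probability that some score exceeds $(1-\eta)\lambda_0$, or some error exceeds $(1-\eta)\Delta$, in absolute value is at most
\[
2p^{1-\omega}+2k^{1-\omega}+e^{-cn}=o(n^{-\vartheta}).
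\]
With $\mu\equiv\eta\min\{\lambda_0,\Delta\}\to\infty$, we may therefore assume
\begin{equation}\label{eqn:margin}
\|\br\|^2\le n,\qquad|\bx_j'\br|\le\lambda-\mu\ \ (j\notin A^o),\qquad\sgn(\beta_j)\widehat\beta^o_j\ge\gamma\lambda+\mu\ \ (j\in A^o).
\end{equation}
So $\orc$ is flat, lies in $\mathcal B$ and has the correct signs. For small $\bh\ne0$,
\[
F(\orc+\bh)-F(\orc)=\tfrac12\|\bX\bh\|^2+\sum_{j\notin A^o}\{P(|h_j|)-h_j\bx_j'\br\}\ge\tfrac12\|\bX\bh\|^2+\frac\mu2\sum_{j\notin A^o}|h_j|.
\]
This is positive because the active columns are almost surely linearly independent. Part (i) follows.

\paragraph{Step 2: the set $\mathcal B$ has $\ell_1$ radius $O(n)$.}
Let $q=\lfloor n/2\rfloor+k$, so that $\lim q/n<1$. For small $t>0$, the unit vectors with at most $q$ nonzero entries have a $t$-net of at most $2^p(3/t)^q$ unit vectors. By \eqref{eqn:chernoff}, the probability that some point $\bv$ of the net has $\|\bX\bv\|\le2Kt$ is at most
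\[
2^p(3/t)^q(2\sqrt e\,Kt)^n,
\]
which is below $e^{-n}$ for a small constant $t$. Since $\|\bX\|\le K$, it is overwhelming that $\|\bX\bv\|\ge Kt\|\bv\|$ for all $\bv$ with at most $q$ nonzero entries.

Now let $\bb\in\mathcal B$, $\bh=\bb-\orc$ and $J=A^o\cup\{j:|b_j|>1\}$. Then $|J|\le q$, $\|\bh-\bh_J\|\le\sqrt p$ and $\|\bX\bh\|\le(C+1)\sqrt n$. Hence $Kt\|\bh_J\|\le(C+1)\sqrt n+K\sqrt p$, and for a constant $M$,
\begin{equation}\label{eqn:radius}
\|\bh\|_1\le\sqrt p\,\|\bh\|\le Mn.
\end{equation}

\paragraph{Step 3: an upper bound on $\|\bX\bh\|^2$.}
Assume that $P$ has concavity at most $1/2$, so that $\phi(t)=P(|t|)+t^2/4$ is convex on $\R$. Let $\bb\in\mathcal B$ either be a KKT point or satisfy $F(\bb)\le F(\orc)$. For (iii) we must show that $\bh=0$. Put
\[
D=\{j\in A^o:\sgn(\beta_j)b_j<\gamma\lambda\},\qquad T=D\cup\{j:j\notin A^o\}.
\]
By \eqref{eqn:margin}, $|h_j|>\mu$ on $D$, so $|D|\le Mn/\mu=o(n)$. We claim that
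\begin{equation}\label{eqn:upper}
\|\bX\bh\|^2\le\frac12\sum_{j\in T}|h_j|(|h_j|-\mu)=\frac12\|\bh_T\|^2-\frac\mu2\|\bh_T\|_1.
\end{equation}
When treating an index $j\in D$ we take $\beta_j>0$, by symmetry. Then $h_j<0$ and $0<\gamma\lambda-b_j\le|h_j|-\mu$.

Suppose first that $\bb$ is a KKT point, and put $g_j=\bx_j'(\by-\bX\bb)$. Then $g_j+b_j/2\in\partial\phi(b_j)$ and
\[
\|\bX\bh\|^2=\sum_jh_j(\bx_j'\br-g_j).
\]
The terms with $j\in A^o\setminus D$ vanish. For $j\in D$ the term is $|h_j|g_j$, and monotonicity of $\partial\phi$ gives $g_j\le(\gamma\lambda-b_j)/2\le(|h_j|-\mu)/2$. For $j\notin A^o$, the bound $P'(t)\ge\lambda-t/2$ and \eqref{eqn:margin} make the term at most $h_j^2/2-\mu|h_j|$. This gives \eqref{eqn:upper}.

Suppose instead that $F(\bb)\le F(\orc)$, that is,
\[
\|\bX\bh\|^2\le\sum_j2\big\{h_j\bx_j'\br+P(|\widehat\beta^o_j|)-P(|b_j|)\big\}.
\]
Again the terms with $j\in A^o\setminus D$ vanish. For $j\in D$, the tangent to $\phi$ at $\gamma\lambda$ bounds the term by $(\gamma\lambda-b_j)^2/2\le|h_j|(|h_j|-\mu)/2$. For $j\notin A^o$, the bound $P(t)\ge\lambda t-t^2/4$ makes it at most $h_j^2/2-\mu|h_j|$. So \eqref{eqn:upper} holds in both cases.

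\paragraph{Step 4: a lower bound on $\|\bX\bh\|^2$.}
Fix a set $D'\subseteq A^o$ and a vector $\bv\in\Z^p$ that vanishes on $A^o\setminus D'$. By \eqref{eqn:chi} and $\rho<1/2$, the inequality
\begin{equation}\label{eqn:lattice}
\|\Pi_{A^o\setminus D'}\bX\bv\|^2\ge\tfrac12\|\bv\|^2
\end{equation}
fails with probability at most $\P\{\chi^2_{n-k}\le n/2\}\le e^{-cn}$, where $c>0$ depends only on $\rho$. Let $m=\lceil\alpha n\rceil$. The number of pairs $(D',\bv)$ with $|D'|\le m$ and $\|\bv\|_1\le m$ is at most
\[
\binom{2p+m}{m}^2\le\{e(1+2p/m)\}^{2m},
\]
which is below $e^{cn/2}$ for a small constant $\alpha>0$. It is thus overwhelming that \eqref{eqn:lattice} holds for all these pairs. This event does not depend on $\bb$.

Suppose that $\bh_T\ne0$. Since $|D|\le m$, Lemma~\ref{lem:maurey} applies with $\bu=\bh_T$, $s=\|\bh_T\|_1/m$, $\ba=0$, $\bw=0$ and $\theta=1/2$. Using $\max_j\|\bx_j\|^2\le2$, we get
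\[
\|\bX\bh\|^2\ge\|\Pi_{A^o\setminus D}\bX\bh\|^2=\|\Pi_{A^o\setminus D}\bX\bh_T\|^2\ge\frac12\|\bh_T\|^2-\frac2m\|\bh_T\|_1^2.
\]
Comparison with \eqref{eqn:upper} gives $\|\bh_T\|_1\ge\mu m/4\ge\alpha\mu n/4$. This contradicts \eqref{eqn:radius}, because $\mu\to\infty$. So $\bh_T=0$. Then $\bh$ is supported on $A^o$, and \eqref{eqn:upper} gives $\bX\bh=0$, whence $\bh=0$. This proves (iii).

Finally, let $P$ be any TWIN-b penalty. A flat KKT point for $P$ is also a KKT point for the MCP with derivative $(\lambda-t/\gamma)_+$, whose concavity is at most $1/\gamma\le\lambda/\tau\le1/2$. Steps 3 and 4 used only the concavity bound, the value and slope of the penalty at zero, and its constancy on $[\gamma\lambda,\infty)$. Applying them to this MCP proves (ii).\qed

\subsection{Proof of Corollary~\ref{cor:dh}}

We have $(1+3\vartheta)^2\ge1+2\vartheta$ and $0<1-\sqrt\rho-\vartheta<\sqrt{1-\rho}$, so \eqref{eqn:conditions} holds. Next,
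\[
-2^{-1/2}\le\sqrt\rho-\sqrt{(1+\rho)/2}<1-\sqrt{(1+\rho)/2}-\vartheta<1-2^{-1/2},
\]
so $\tau\ge2\lambda$ and Theorem~\ref{thm:main} applies. All terms of \eqref{eqn:dhbound} are nonnegative, and the fourth is at least $\sqrt{\pi\vartheta}\,n^{-\vartheta}$.\qed

\begin{remark}\label{rem:finite}
The bound \eqref{eqn:dhbound} cannot hold for all $n$ and $\vartheta$ at once, whichever local solution is chosen. Take $\sigma=1$, $k=\rho n$, $\vartheta=n^{-1/4}$ and the smallest permitted $\lambda$. Then \eqref{eqn:dhbound} is $O(n^{-1/8})$. With probability tending to $1/2$ we have $\|\br\|^2\ge n-k$. Given such an $\br$, the $p-k$ inactive scores are independent, and each exceeds $\lambda$ in absolute value with probability at least
\[
2\big\{1-\Phi\big((1+3\vartheta)\sqrt{2\log p}\big)\big\}=(1+o(1))\big(p\sqrt{\pi\log p}\big)^{-1}.
\]
So $\orc$ fails to be a KKT point with probability at least $c/\sqrt{\log p}$.
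\end{remark}

\section{Proofs for the global minimizer}

We keep $\sigma=1$. In Proposition~\ref{prop:counter} and Remark~\ref{rem:lowdim} only, we use the following bound of \citet[Theorem~II.13]{davidson2001}. If $\boldsymbol G$ is an $n\times d$ matrix with i.i.d.\ $N(0,1/n)$ entries and $d\le n$, its smallest singular value satisfies
\begin{equation}\label{eqn:ds}
\P\big\{s_{\min}(\boldsymbol G)\le1-\sqrt{d/n}-t\big\}\le e^{-nt^2/2},\qquad t>0.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:counter}}

The hypotheses hold because $1.03\sqrt{2\cdot0.88}<2$, the second bound on $\lambda$ is a constant, $(0.99-\sqrt{0.56})^{-2}<20$, and $\beta_*-\gamma\lambda=40\sqrt{\log p}$. Also $H=\tau^2/80$, so $\E\|\by\|^2=9k\tau^2+n\le800kH$.

We fit $\by$ with inactive columns by matching pursuit \citep{mallat1993}. Take $m=\lfloor k/4\rfloor$ disjoint blocks, each of $N=\lfloor1/\epsilon\rfloor$ inactive columns. This is possible since $mN\le(1/4+o(1))p$. Start from $\br_0=\by$. At step $i$, choose the column of block $i$ with the largest squared cosine with $\br_{i-1}$. Subtract from $\br_{i-1}$ its projection on that column to obtain $\br_i$.

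Block $i$ is independent of $\br_{i-1}$. Hence $\E\|\br_m\|^2=(1-c_n)^m\E\|\by\|^2$, where $c_n$ is the expected maximum of $N$ independent copies of $\xi_1^2/(\xi_1^2+\dots+\xi_n^2)$, with the $\xi_j$ i.i.d.\ standard normal. By Fatou's lemma, $\liminf nc_n\ge L_N\equiv\E\max_{j\le N}\xi_j^2$. Since $m/n\to0.03$, Markov's inequality gives
\[
\P\{\|\br_m\|^2\ge kH\}\le800e^{-0.03L_N}+o(1).
\]
As $\delta\to0$ we have $N\to\infty$ and $L_N\to\infty$, so this is below $0.005$ for a small constant $\delta$ and large $n$.

Write $\br_m=\by-\bX\bb$, where $\bb$ has at most $k/4$ nonzero entries. If $\|\br_m\|^2<kH$ and \eqref{eqn:margin} holds, then $P\le2H$ gives
\[
F(\bb)<kH/2+kH/2\le F(\orc).
\]
By \eqref{eqn:ds}, it is overwhelming that the Gram matrix of the active columns has smallest eigenvalue above $1/20=\lambda/\tau$. Then $F$ is convex on the vectors supported in $A^o$, and its local minimizer $\orc$ minimizes it there. So $\bb$ has a smaller objective than every such vector.\qed

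\subsection{Proof of Theorem~\ref{thm:global}}

By Theorem~\ref{thm:main}(iii), it suffices to show that every $\bb$ with $F(\bb)\le F(\orc)$ lies in $\mathcal B$, for a suitable constant $C$. Fix $\theta_1\in(\theta,\theta_0)$ and $\zeta\in(1,\theta_1/\theta)$, and put $k'=k+\lceil n/H\rceil=k+o(n)$.

Consider the pairs $(A,\bv)$ where $\bv\in\Z^p$ vanishes on $A$ and $|A|+\|\bv\|_1\le k'$. There are at most $\binom{3p+k'}{k'}\le\{e(1+3p/k')\}^{k'}$ of them. For each pair, as in \eqref{eqn:chi},
\[
\|\Pi_A(\by-t_0\bX\bv)\|^2\sim\big(\|\bbeta_{A^c}-t_0\bv\|^2+n\big)\chi^2_{n-|A|}/n.
\]
By \eqref{eqn:chernoff}, the inequality
\begin{equation}\label{eqn:globallattice}
\|\Pi_A(\by-t_0\bX\bv)\|^2\ge\theta_1\|\bbeta_{A^c}-t_0\bv\|^2
\end{equation}
therefore holds for all pairs, except with probability at most
\[
\{e(1+3p/k')\}^{k'}\Big(\frac{e\theta_1n}{n-k'}\Big)^{(n-k')/2}=(\theta_1/\theta_0)^{(1-\rho)n/2}e^{o(n)}.
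\]
Assume this overwhelming event, together with \eqref{eqn:margin} and $\max_j\|\bx_j\|^2\le\zeta$.

Let $F(\bb)\le F(\orc)$, so that $F(\bb)\le kH+n$. Put $A=\{j:|b_j|\ge t_0\}$, $\bu=\bb_{A^c}$ and $\ell=|A^o\setminus A|$. Since $P\ge H$ on $[t_0,\infty)$,
\begin{equation}\label{eqn:budget}
\frac12\|\by-\bX\bb\|^2+\sum_{j\notin A}P(|b_j|)\le(k-|A|)H+n\le\ell H+n.
\end{equation}
As $P$ is concave on $[0,t_0]$, the sum is at least $H\|\bu\|_1/t_0$. Hence $|A|+\lceil\|\bu\|_1/t_0\rceil\le k'$. By \eqref{eqn:globallattice}, Lemma~\ref{lem:maurey} applies with $s=t_0$, $m=\lceil\|\bu\|_1/t_0\rceil$, $\bw=\by$ and $\ba=\bbeta_{A^c}$. Write $W=\max\{2H,t_0^2\}$ and note that $\Pi_A\bX\bu=\Pi_A\bX\bb$. Then
\[
\theta_1\ell(\beta_*-t_0)^2\le\theta_1\|\bbeta_{A^c}-\bu\|^2\le\|\by-\bX\bb\|^2+\zeta t_0\|\bu\|_1\le\zeta W(\ell+n/H),
\]
where the last step uses \eqref{eqn:budget}. By \eqref{eqn:globalcond} the left side is at least $(\theta_1/\theta)W\ell$. Since $\theta_1/\theta>\zeta$, we get $\ell H=O(n)$.

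The right side of \eqref{eqn:budget} is thus $O(n)$, and so $\|\by-\bX\bb\|=O(\sqrt n)$. Each $j\notin A$ with $|b_j|>1$ contributes at least $P(1)\ge\lambda-1/4$ to \eqref{eqn:budget}, so there are $o(n)$ such indices. Therefore $\#\{j:|b_j|>1\}\le k'+o(n)\le n/2$. All constants are uniform in $\bb$, and $\bb\in\mathcal B$.\qed

\subsection{Proof of Corollary~\ref{cor:global}}

The concavity is at most $1/6$, and $H\ge3\lambda^2/2\to\infty$. We have $t_0=(1-2^{-1/2})\tau$ and $2H\le\tau^2/12<t_0^2$. Since $\beta_*>2\tau$,
\[
(\beta_*-t_0)^2/t_0^2>(3+2\sqrt2)^2>33.9,
\]
so \eqref{eqn:globalcond} holds with $\theta=0.0297$. After substituting $\epsilon=\rho\delta$, the constant $\theta_0$ increases with $\delta$. It decreases with $\rho$, because $\rho\log\{1+3/(\rho\delta)\}$ increases with $\rho$. Thus
\[
\theta_0\ge(0.88/e)(2251e)^{-3/11}>0.03>\theta,
\]
and Theorem~\ref{thm:global} applies.\qed

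\begin{remark}\label{rem:lowdim}
Suppose that $\delta>1$, $0<\vartheta<1-\delta^{-1/2}$ and \eqref{eqn:conditions} holds. Let $P$ have concavity at most $\lambda/\tau\le(1-\delta^{-1/2}-\vartheta)^2$. By \eqref{eqn:ds}, it is overwhelming that $F$ is convex. The proof of strict local minimality and correct signs in Step 1 needs only $\rho<1$. Hence $\orc$ is the unique global minimizer with probability $1-o(n^{-\vartheta})$. For such penalties, which include Example~\ref{ex:twinb}, this gives the low-dimensional Theorem~3.4 of \citet{dai2018} for large $n$.
\end{remark}

\end{document}
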